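# A SHORT COMPLEXITY PROOF FOR WIDE NEIGHBORHOOD ARC-SEARCH IN MONOTONE LINEAR COMPLEMENTARITY PROBLEMS, WITH A CORRECTION TO THE STEP RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zhang and Huang stated the iteration bound $O(n\log\frac{(x^0)^Ts^0}{\varepsilon})$ for a feasible wide neighborhood arc-search method for monotone linear complementarity problems. Their proof applies a decrease inequality for the duality gap to a step that need not satisfy it. With this inequality included in the step rule, we prove the bound for every positive semi-definite matrix and their whole parameter range, with a smaller constant. The proof writes each point of the arc as a damped Newton step and uses one elementary estimate twice. We also show that a correction is necessary: if the neighborhood parameter is at most the centering parameter and $n$ is large, the printed algorithm can cycle, even for a symmetric matrix.

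**Keywords.** Interior-point algorithm; Arc-search; Wide neighborhood; Polynomial complexity; Linear complementarity problem.

**2010 Mathematics Subject Classification.** 90C33, 90C51

## 1. Introduction

Primal-dual interior-point methods solve linear programs (LP) and monotone linear complementarity problems (LCP) by following the central path [1, 2, 3]. Yang [4] proposed to follow it along ellipses rather than lines. Yuan, Zhang and Huang [5] applied this arc-search to the LCP in the negative infinity neighborhood. Their main result, [5, Theorem 4.7], is the iteration bound $O(n\log\frac{(x^0)^Ts^0}{\varepsilon})$.

The proof in [5], the only one we know, takes ten lemmas. It expands the complementarity products along the arc, bounds the scaled first and second derivatives and their mixed products, and treats the duality gap separately. Such term-by-term estimates appear for parabolic arcs in Zhang and Zhang [6] and for ellipses in Yang and Yamashita [7]. The recent semidefinite method of Yamashita and Yang [8] is built on the same kind of expansion.

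Our purpose is to avoid this expansion. By the half-angle formula, each point of the ellipse is exactly a damped Newton step toward a perturbed target. One estimate shows that the perturbation is small, and the same estimate then controls the step. We need no scaling matrix, no bound on the second derivatives or mixed products, and no symmetry of the matrix, which is used tacitly in [5, Lemma 3.2]. The estimate is a variant of the classical one for long-step methods [1, 2, 3]. Placing a second-order term in the Newton right-hand side is familiar from Mehrotra [9], and residuals in that right-hand side were analyzed by Gondzio [10]. Our contribution is to reduce the arc-search analysis to these ideas.

The statement in [5] needs one correction. Its algorithm takes the largest step that stays in the neighborhood. Its proof derives a decrease of the gap for small steps only, and then applies it to that largest step. This cannot be repaired by another proof: we show that the algorithm can cycle, so **Theorem 4.7 of [5] is false as printed**. We therefore make the same decrease inequality part of the step rule, a standard safeguard [3, Chapter 6], and change nothing else. Cartis [11] earlier gave nonconvergence examples for a different corrector method for LP.

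Section 2 recalls the arc, and Section 3 states the algorithm. Section 4 proves the bound. Section 5 gives the cycling example, on which the proof of the bound does not depend. Section 6 concludes.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Products, quotients and inequalities of vectors are componentwise.

## 2. The central path and the search arc

Let $q\in\mathbf R^n$, and let $M\in\mathbf R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. The LCP asks for $(x,s)$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0 .$$
The central path consists of the feasible points whose products $x_is_i$ are positive and equal. As in [5], fix $\gamma\in(0,\frac12)$ and $\sigma\in(0,\frac14)$. Put $\mu=x^Ts/n$ and
$$N=\{(x,s):\ s=Mx+q,\ \ x,s\ge0,\ \ xs\ge\gamma\mu e\}.$$
A point of $N$ with $\mu>0$ is strictly positive, and one with $\mu=0$ solves the LCP. Thus $N$ is the neighborhood $N_\infty^-(\gamma)$ of [5] together with the exact solutions, which we include so that $N$ is closed.

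At a point of $N$ with $\mu>0$, define two directions by
$$\dot s=M\dot x,\qquad s\dot x+x\dot s=xs-\sigma\mu e,\tag{2.1}$$
$$\ddot s=M\ddot x,\qquad s\ddot x+x\ddot s=-2\dot x\dot s.\tag{2.2}$$
These systems are nonsingular: $v=Mu$ and $su+xv=0$ give $0\le u^Tv=-\sum_i s_iu_i^2/x_i$, so $u=v=0$. For $\alpha\in[0,\frac\pi2]$, the search arc is
$$(x(\alpha),s(\alpha))=(x,s)-\sin\alpha\,(\dot x,\dot s)+(1-\cos\alpha)(\ddot x,\ddot s).\tag{2.3}$$
It satisfies $s(\alpha)=Mx(\alpha)+q$. We write $\mu(\alpha)=x(\alpha)^Ts(\alpha)/n$.

## 3. The arc-search algorithm

Call $\alpha\in[0,\frac\pi2]$ *admissible* if
$$(x(\alpha),s(\alpha))\in N,\tag{3.1}$$
$$\mu(\alpha)\le\left(1-\tfrac14\sin\alpha\right)\mu.\tag{3.2}$$
The admissible angles form a compact set containing $0$. The step rule of [5] tests only (3.1), while the proof of its main theorem uses (3.2) as well.

**Algorithm 1.**

**Input** $\varepsilon>0$, $\gamma\in(0,\frac12)$, $\sigma\in(0,\frac14)$ and $(x,s)=(x^0,s^0)\in N$.

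**while** $x^Ts>\varepsilon$

- **step 1** Compute the directions (2.1) and (2.2).
- **step 2** Let $\hat\alpha$ be the largest admissible angle.
- **step 3** Replace $(x,s)$ by $(x(\hat\alpha),s(\hat\alpha))$.

**end(while)**

We call $(u,v)$ the *Newton direction toward* $c\in\mathbf R^n$ if
$$v=Mu,\qquad su+xv=c-xs.\tag{3.3}$$
For example, $-(\dot x,\dot s)$ is the Newton direction toward $\sigma\mu e$.

**Lemma 3.1.** *Let $t=\sin\alpha$, and let $(u,v)$ be the Newton direction toward $c=\sigma\mu e-2\tan(\alpha/2)\,\dot x\dot s$. Then*
$$x(\alpha)s(\alpha)=(1-t)xs+t(c+tuv).\tag{3.4}$$

*Proof.* By (2.1) and (2.2), $(u,v)=-(\dot x,\dot s)+\tan(\alpha/2)(\ddot x,\ddot s)$. Since $1-\cos\alpha=t\tan(\alpha/2)$, the arc point (2.3) equals $(x+tu,s+tv)$. Multiply out and use (3.3). □

## 4. The iteration bound

Set
$$\beta=\frac14+\frac{\sigma^2}{\gamma},\qquad \tau=\frac{\sigma}{9\beta n}<1 .$$
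In the next two lemmas, $(x,s)\in N$ and $\mu>0$.

**Lemma 4.1.** *If $0\le c\le2\sigma\mu e$, then the Newton direction $(u,v)$ toward $c$ satisfies $\|uv\|_\infty\le\beta n\mu$.*

*Proof.* Apply $4ab\le(a+b)^2$ to $a=s_iu_i$ and $b=x_iv_i$. This gives
$$u_iv_i\le\frac{(c_i-x_is_i)^2}{4x_is_i}\le\frac{x_is_i}4+\frac{c_i^2}{4x_is_i}\le\frac{x_is_i}4+\frac{\sigma^2\mu}{\gamma}.$$
These upper bounds are positive and sum to $\beta n\mu$. Hence $u_iv_i\le\beta n\mu$. Since $u^Tv\ge0$, also $-u_iv_i\le\sum_{j\ne i}u_jv_j\le\beta n\mu$. □

**Lemma 4.2.** *Every $\alpha\in[0,\frac\pi2]$ with $\sin\alpha\le\tau$ is admissible.*

*Proof.* Use the notation of Lemma 3.1, and note that $\tan(\alpha/2)\le t$ and $t\beta n\le\sigma/9$. Lemma 4.1 with target $\sigma\mu e$ gives $\|\dot x\dot s\|_\infty\le\beta n\mu$, so $\|c-\sigma\mu e\|_\infty\le\frac29\sigma\mu$. Lemma 4.1 therefore applies to $c$ too, and gives $\|tuv\|_\infty\le\frac19\sigma\mu$. By (3.4),
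$$(1-t)xs+\tfrac23t\sigma\mu e\ \le\ x(\alpha)s(\alpha)\ \le\ (1-t)xs+\tfrac43t\sigma\mu e .$$
Averaging the upper bound gives $\mu(\alpha)\le(1-t+\frac43\sigma t)\mu$, which implies (3.2) because $\sigma<\frac14$. The lower bound and $\gamma<\frac12$ give
$$x(\alpha)s(\alpha)\ge\gamma\left(1-t+\tfrac43\sigma t\right)\mu e\ge\gamma\mu(\alpha)e .$$
The lower bound also shows that no component of $x(\alpha)$ or $s(\alpha)$ vanishes while $\sin\alpha\le\tau$. By continuity they all stay positive, and (3.1) holds. □

**Theorem 4.3.** *Let $M$ be positive semi-definite, not necessarily symmetric. Let $\gamma\in(0,\frac12)$, $\sigma\in(0,\frac14)$, $(x^0,s^0)\in N$ and $0<\varepsilon<(x^0)^Ts^0$. Then Algorithm 1 stops after at most*
$$\left\lceil\frac{36\beta n}{\sigma}\log\frac{(x^0)^Ts^0}{\varepsilon}\right\rceil=O\!\left(n\log\frac{(x^0)^Ts^0}{\varepsilon}\right)$$
*iterations. The same holds if step 2 takes any admissible angle whose sine is at least $\tau$.*

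*Proof.* Lemma 4.2 gives $\sin\hat\alpha\ge\tau$. By (3.2), each iteration multiplies $x^Ts$ by at most $1-\tau/4\le\exp(-\tau/4)$, and $4/\tau=36\beta n/\sigma$. □

**Remark 4.4.** We compare this with the claims of [5].

(a) Theorem 4.7 of [5] names the step $\sin\hat\alpha_0=1/(\beta_4n)$. Here $\beta_4=(\beta_1+\beta_2+4\beta_3)/(\sigma(1-\gamma))$, with $\beta_1,\beta_3\ge1$ and $\beta_2\ge1/\gamma$. Hence $\sigma\beta_4\ge5+1/\gamma>9\beta$, so $\sin\hat\alpha_0<\tau$. By Lemma 4.2, the fixed step $\hat\alpha_0$ is admissible and achieves the count $\lceil4\beta_4n\log\frac{(x^0)^Ts^0}{\varepsilon}\rceil$ claimed there. The constant in Theorem 4.3 is smaller.

(b) Theorem 4.3 covers every run of the unmodified algorithm of [5] whose steps satisfy (3.2). For skew-symmetric $M$ this is every run, since (3.4) then gives $\mu(\alpha)=(1-(1-\sigma)\sin\alpha)\mu$.

## 5. A cycling example

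We now show that (3.2) cannot be omitted. The hypothesis $\gamma\le\sigma$ below holds for every parameter pair tested in [5, Tables 1–3].

**Proposition 5.1.** *Let $0<\gamma\le\sigma<\frac14$. For all sufficiently large $n$, there are a symmetric positive semi-definite $M$, a vector $q$ and four strictly positive points of $N$, all with the same gap, with the following property. The whole arc (2.3) from each point is strictly positive, lies in $N$, and ends at $\alpha=\frac\pi2$ in the next point, cyclically.*

Started at one of these points, the algorithm of [5] always takes $\alpha=\frac\pi2$. This is so whether its rule requires only the new point or the whole traversed arc to lie in the neighborhood. For small $\varepsilon$ it never stops.

*Proof.* We choose the points and directions first, and then fit a matrix to them.

*Step 1: points and directions.* For $\nu\in[0,\frac12]$, put $\theta=4/(1+4\nu)>1$ and define, in $\mathbf R^{10}$,
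$$x^0=(1,\theta^3,\theta^2,\theta\mid1,2,4,2\mid1,2),\qquad s^0=(1,\theta^3,\theta^2,\theta\mid32,16,8,16\mid80,40).$$
Obtain $x^k,s^k$ by shifting each block cyclically $k$ places to the left. This sequence has period four.

Fix $k$, omit it as a superscript, and put
$$\rho=x^{k+1}/x,\qquad\rho'=s^{k+1}/s,\qquad r=e-\nu e/(xs).$$
In the first block, $\rho_i=\rho_i'\in\{1/\theta,\theta^3\}$. Elsewhere, $\{\rho_i,\rho_i'\}=\{2,\frac12\}$. Thus $\rho_i+\rho_i'\ge\frac12+2\nu$. Also $1-\nu\le r_i\le1$, so $r_i+r_i^2/2\ge\frac32-2\nu$. We may therefore define $d\ge0$, continuously in $\nu$, by
$$2d^2=\rho+\rho'-2e+r+r^2/2 .$$
Set
$$\dot x=x(r/2+d),\quad\dot s=s(r/2-d),\quad\ddot x=x^{k+1}-x+\dot x,\quad\ddot s=s^{k+1}-s+\dot s.$$
Then
$$s\dot x+x\dot s=xs-\nu e,\qquad s\ddot x+x\ddot s=xs(\rho+\rho'-2e+r)=-2\dot x\dot s.\tag{5.1}$$
With $t=\sin\alpha$ and $g=1-\cos\alpha$, the arc (2.3) is the convex combination
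$$(x(\alpha),s(\alpha))=(1-t)(x,s)+(t-g)(x-\dot x,s-\dot s)+g(x^{k+1},s^{k+1}).\tag{5.2}$$

*Step 2: the arcs are positive at $\nu=0$.* Now $r=e$, and $d_i=1$ in the last six coordinates. In the first block, $d_i^2=\frac{255}4$ where $x_i=1$, and $d_i=0$ elsewhere. In all cases $d_i^2\le2\rho_i$.

Since $s-\dot s>0$, (5.2) gives $s(\alpha)>0$. The identity $(t-g)^2=2g(1-t)$ and the arithmetic-geometric mean inequality give $1-t+g\rho_i\ge(t-g)\sqrt{2\rho_i}$. Hence, for $0<\alpha<\frac\pi2$,
$$x_i(\alpha)/x_i\ge(t-g)\left(\sqrt{2\rho_i}+\tfrac12-d_i\right)>0 .$$
The endpoints of the arc are positive too.

*Step 3: monotonicity at $\nu=0$.* Let $U$ be the $10\times7$ matrix with columns $x^1-x^0$, $x^2-x^0$, $x^3-x^0$, $\dot x^0,\dots,\dot x^3$. Define $V$ in the same way from the $s^k$ and $\dot s^k$. For $0\ne y\in\mathbf R^7$ we can write
$$Uy=\sum_{k=0}^3(\lambda_kx^k+\eta_kd^kx^k),\qquad Vy=\sum_{k=0}^3(\lambda_ks^k-\eta_kd^ks^k),$$
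where $\eta$ consists of the last four entries of $y$, $e^T\eta=2e^T\lambda$, and $(\lambda,\eta)\ne0$.

Write circ for the circulant matrix with a given first row. The first block contributes to $(Uy)^TVy$ the amount
$$\lambda^T\operatorname{circ}(4369,1156,544,1156)\lambda-\tfrac{255}4\|\eta\|^2 .$$
On the last six coordinates, the inner product of $x^j$ and $s^k$ is $288$ if $j=k$, and $360$ otherwise. These coordinates contribute
$$(\lambda+\eta)^T(360ee^T-72I)(\lambda-\eta)=-1080(e^T\lambda)^2-72\|\lambda\|^2+72\|\eta\|^2 .$$
Adding the two and using diagonal dominance,
$$(Uy)^TVy=\lambda^T\operatorname{circ}(3217,76,-536,76)\lambda+\tfrac{33}4\|\eta\|^2>0 .$$

By continuity and compactness, Steps 2 and 3 yield $\nu_0\in(0,\frac12]$ such that, for all $\nu\in[0,\nu_0]$:

- the matrix $G=U^TV+V^TU$ is positive definite;
- all four arcs are positive and satisfy $x(\alpha)s(\alpha)\ge\nu e$.

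*Step 4: the LCP.* Pass to $\mathbf R^n$ by setting
$$\bar x^k=(x^k,s^k,\nu e),\qquad\bar s^k=(s^k,x^k,e),$$
where the last block has length $n-20$. Extend the directions in the same way, with zeros in the last block. Equations (5.1) and (5.2) remain valid. Put
$$\bar U=\begin{bmatrix}U\\V\\0\end{bmatrix},\qquad\bar V=\begin{bmatrix}V\\U\\0\end{bmatrix},\qquad M=\bar VG^{-1}\bar V^T,\qquad q=\bar s^0-M\bar x^0 .$$
The matrix $M$ is symmetric positive semi-definite, and $M\bar U=\bar V$ because $\bar V^T\bar U=G$. So the four points are feasible, and the extended directions satisfy the first equations of (2.1) and (2.2).

The four points share the value
$$\mu=\frac{2(x^0)^Ts^0+(n-20)\nu}{n}.$$
The continuous function $\nu\mapsto\sigma\mu-\nu$ is positive at $0$. At $\nu_0$ it tends to $(\sigma-1)\nu_0<0$ as $n\to\infty$. For each large $n$ we can therefore choose $\nu\in(0,\nu_0)$ with $\nu=\sigma\mu$. By (5.1), our directions are then the unique solutions of (2.1) and (2.2).

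*Step 5: the arcs lie in $N$.* The gap is convex on the affine set $s=Mx+q$. It equals $n\mu$ at the first and third points of the combination (5.2). It is at most $n\mu$ at the second, where each product $x_is_i$ is either unchanged or multiplied by $(1-r_i/2)^2-d_i^2\le1$. Hence $\mu(\alpha)\le\mu$, and
$$\bar x(\alpha)\bar s(\alpha)\ge\nu e=\sigma\mu e\ge\gamma\mu(\alpha)e$$
on all four arcs. □

## 6. Concluding remarks

Reading the arc as a damped Newton step reduces the $O(n\log\frac{(x^0)^Ts^0}{\varepsilon})$ analysis to one identity and two uses of one estimate. The bound holds for all monotone problems and all parameters allowed in [5], provided the step also passes the decrease test (3.2). This test needs only $\mu(\alpha)$, which the neighborhood test already computes. Without it, the method can cycle when $\gamma\le\sigma$ and $n$ is large. We have not determined the smallest dimension in which cycling occurs, or for which pairs with $\gamma>\sigma$ it occurs.
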